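\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newenvironment{proof}{\noindent{\bf Proof:} \hspace*{1mm}}{
        \hspace*{\fill} $\Box$ \medskip}
\newenvironment{proof_of}[1]{\noindent {\bf Proof of #1:}
        \hspace*{1mm}}{\hspace*{\fill} $\Box$ \medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}

\title{On Tossing Biased Coins with Finite-State Quantum Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
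We ask which classical sources can be reproduced exactly by a {\em quantum
generator}: a finite-dimensional system that alternates a fixed unitary with a
fixed projective measurement and is never reset. The question is nontrivial
already for a biased coin. We show that a quantum generator can output
independent samples from a finite distribution forever if and only if all of the
probabilities are rational. More generally, every irreducible Markov chain, and
every irreducible unifilar hidden Markov model, with rational transition
probabilities is the output of a quantum generator.
\end{abstract}

\section{Introduction}
The {\em Quantum Generators} of Wiesner and Crutchfield~\cite{wc08} describe a
finite quantum system that is isolated except for a measurement made at regular
intervals. Juba~\cite{juba09} showed that they are hard to learn, assuming that
noisy parities are, by building one that outputs labeled examples of a noisy
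parity. He pointed out that his generator never needs to be restarted: a single
run consists of independent examples. This is a special feature of his
construction. A Quantum Generator has no supply of fresh qubits and no way to
erase old ones, so the ability to sample from a distribution once does not
evidently give the ability to sample from it forever. Which distributions can be
sampled forever? In particular, can a Quantum Generator toss a coin that comes up
heads with probability $1/3$?

We answer these questions completely. In Section~\ref{obstruction} we show that
the probabilities must be rational, and that generators which stay in basis
states, as Juba's does, cannot toss any biased coin. Our main result, in
Section~\ref{coins}, is that general Quantum Generators can nevertheless toss
every rational coin, and hence sample every rational distribution, with no error
and for all time. In Section~\ref{sources} we extend this to all irreducible
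Markov chains and unifilar hidden Markov models with rational transition
probabilities. To our knowledge, no Quantum Generator was previously known for
even one biased coin.

\section{Preliminaries}
We first fix the quantum and classical models that we compare. We write $[m]$ for
$\{1,\ldots,m\}$.

\subsection{The Quantum Generator Model}
We use the formulation in~\cite{juba09}, over an arbitrary finite alphabet.

\begin{definition}[Quantum Generator]
A {\em $k$-state Quantum Generator} over $\Sigma$ consists of a unit vector
$\ket{\psi_0}\in\bbC^k$, a unitary $U$ on $\bbC^k$, and coordinate projections
$M_\sigma$, $\sigma\in\Sigma$, that sum to the identity. It {\em generates} the
process $x_1,x_2,\ldots$ with
\[
\Pr[x_1,\ldots,x_t]=\|M_{x_t}U\cdots M_{x_1}U\ket{\psi_0}\|^2
\qquad\text{for all }t.
\]
Its state $\ket{\psi_t}$ is the normalization of the vector on the right. It
{\em tosses} a distribution $\pi$ on $\Sigma$ if the $x_t$ are independent and
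each has distribution $\pi$.
\end{definition}

Orthogonal projections that sum to the identity are coordinate projections in a
suitable basis, so we may use any such family on any finite-dimensional Hilbert
space. The {\em $p$-coin} is the distribution on $\{0,1\}$ with $\pi(1)=p$. We
call it {\em biased} if $p\notin\{0,1/2,1\}$.

It matters that the measurement is projective and that its whole outcome is
output. With general quantum operations, as in the hidden quantum Markov models
of Monras, Beige and Wiesner~\cite{mbw10}, one state suffices for any coin. The
unitary simulators of Binder, Thompson and Gu~\cite{btg18} also avoid the issue,
since they receive a blank output register at every step.

In our model, a nondegenerate measurement produces a Markov chain with the {\em
unistochastic} transition probabilities $|U_{ij}|^2$ (see~\cite{wc08,bcjp20}).
Less is known about degenerate measurements. Nechita, Ouyang and
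Szczepanek~\cite{nos23} studied the one-step transition matrices given by
projections of equal rank, and showed that they are dense among the doubly
stochastic matrices. But after a degenerate measurement the state generally
depends on the entire history, so matching one step of a process does not match
the process. We require every finite word to have exactly the right probability.

\subsection{Classical sources}
The classical counterpart of a Quantum Generator also has a state that is
determined by its start state and its output.

\begin{definition}[Unifilar source]
A {\em unifilar source} is a finite directed multigraph with a start vertex, in
which each edge has a positive probability and a label in $\Sigma$. The edges
leaving any vertex have distinct labels and total probability one. The source
outputs the labels along a random walk from the start vertex. It is {\em
irreducible} if the graph is strongly connected, and {\em rational} if all edge
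probabilities are rational.
\end{definition}

These are the stochastic deterministic generators of~\cite{wc08}. A Markov chain
is the case in which each edge is labeled by its head.

\section{Obstructions to tossing a coin}\label{obstruction}
The simplest generators to analyze are those that are in a basis state after
every measurement. These are of no use to us.

\begin{claim}\label{basis}
Suppose that a Quantum Generator tosses $\pi$ and that every state it can reach
is a multiple of a basis vector. Then each nonzero $\pi(\sigma)$ is the
reciprocal of an integer. In particular, $\pi$ is not a biased coin.
\end{claim}

For arbitrary generators, there is a weaker arithmetic constraint. In the long
run the system is spread evenly over an invariant subspace, so the frequency of a
symbol is a ratio of two dimensions. This is closely related to the results of
Gr\"unbaum et al.~\cite{gvww13} and Bourgain et al.~\cite{bgvw14} that the
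expected return time to a monitored state is an integer, and that its average
over a monitored subspace is rational, when these are finite. We prove a version
that also applies to approximation under the KL-divergence, the measure of error
used in~\cite{juba09}.

\begin{theorem}\label{necessary}
If a $k$-state Quantum Generator tosses $\pi$, then the probabilities of $\pi$
are rational, with a common denominator at most $k$. Moreover, if the $n$-symbol
distribution of a $k$-state Quantum Generator has KL-divergence at most $1$ from
$n$ tosses of the $p$-coin, then $p$ is within $O((k/n)^{1/3})$ of a fraction
with denominator at most $k$.
\end{theorem}
For example, approximating $n$ tosses of the $1/\sqrt{2}$-coin takes
$\Omega(n^{1/7})$ states. Appendix~\ref{necessary-proof} contains the proofs of
the claim and the theorem.

\section{Tossing rational coins}\label{coins}
It is easy to toss the $a/b$-coin once: prepare a uniform superposition of $b$
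basis states, and measure whether the state is among the first $a$. The trouble
is the superposition that is left behind. The only way to dispose of it is to
measure it, and every measurement appears in the output.

Our approach is to find room for these extra measurements inside the sequence of
coin tosses. As in the extractors of von Neumann~\cite{vn51} and
Elias~\cite{elias72}, a long block of biased bits almost always encodes an
exactly uniform digit in a large base. We will use these digits to read out a
used register, which returns it to a basis state. This needs a measurement whose
outcome is uniform on every state the register might be in. No measurement of the
register alone does this for all real states, but one with a helper system does,
and the helper never has to be reset.

\begin{claim}\label{reset}
Suppose that there is a real Hadamard matrix of order $R$. Then there are a
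finite-dimensional space $\calT$ and a unitary $Z$ on $\bbC^R\otimes\calT$ such
that, for every {\em real} unit vector $v\in\bbC^R$ and every unit vector
$\phi\in\calT$,
\[
Z(v\otimes\phi)=\frac{1}{\sqrt R}\sum_{y=1}^R\ket{y}\otimes\phi_y
\qquad\text{for some unit vectors }\phi_y.
\]
\end{claim}

The proof uses the fact, familiar from Tsirelson's work on Bell
inequalities~\cite{tsirelson80}, that a real combination of anticommuting
Hermitian unitaries is a multiple of a unitary. The dimension of our register
will have to be divisible by odd primes that depend on the coin, so we use the
following theorem~\cite{seberry76}.

\begin{theorem}[Seberry]\label{seberry}
If $q$ and $\tau$ are positive integers with $2^\tau\geq q^2$, then there is a
real Hadamard matrix of order $2^\tau q$.
\end{theorem}

Two difficulties remain. First, a few blocks, such as the all-zero block, carry
no digit, and they occur in arbitrarily long runs. We generate an entire run with
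one use of a register of fixed size, by taking a unitary dilation of a classical
automaton. Second, that register is too large to be read out by the single digit
that ends the run. We therefore show that it can be used $K$ times in a row, with
exactly independent results, at the price of enlarging it by much less than one
digit. For a suitable constant $K$, the $K$ digits suffice to read out the whole
register. The generator keeps two such registers, and reads out one while it uses
the other. Together with Theorem~\ref{necessary}, this gives:

\begin{theorem}\label{main}
A distribution on a finite set is tossed by some Quantum Generator if and only if
all of its probabilities are rational.
\end{theorem}
The construction is carried out in Appendix~\ref{main-proof}. It is far from
efficient: the number of states is doubly exponential in the block length, while
the lower bound from Theorem~\ref{necessary} is only the denominator. We do not
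know whether a number of states polynomial in the denominator suffices.

\section{Generating finite-state classical sources}\label{sources}
Given Theorem~\ref{main}, we can run a random walk by keeping one generator at
each vertex to choose the outgoing edge. The step along that edge must be
reversible, although several edges may enter the same vertex. Fortunately, each
generator still holds its most recent outcome. The edges by which the walk last
left each vertex contain exactly one cycle, and the previous vertex is the
predecessor of the current one on that cycle. This observation underlies the
proof of the Markov chain tree theorem by Anantharam and Tsoucas~\cite{at89} and
the reversibility of rotor-router walks~\cite{hlmppw08}. It yields:

\begin{theorem}\label{unifilar}
The output of every irreducible rational unifilar source is generated by a
Quantum Generator that starts in a basis state. If the edges of an irreducible
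unifilar source all have different labels, then its output is generated by a
Quantum Generator only if the source is rational.
\end{theorem}

Thus every irreducible Markov chain with rational transition probabilities is the
record of a repeated projective measurement, whether or not it is unistochastic
or even doubly stochastic. Likewise, the property that Juba noted for noisy
parities is available for every rational distribution on $\Sigma^n$: apply the
theorem to the tree of prefixes, with the last edges returning to the root.

The proof is in Appendix~\ref{unifilar-proof}, where we also check that neither
irreducibility nor unifilarity can be dropped. When labels repeat, some
irrational sources can be generated, for instance any symmetric two-state Markov
chain. We do not classify these.

\appendix

\section{Proof of the obstructions}\label{necessary-proof}

\begin{proof_of}{Claim~\ref{basis}}
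The reachable basis vectors span a subspace that $U$ maps into itself, so the
corresponding submatrix of $U$ is unitary. From each of these vectors the next
symbol has distribution $\pi$ and the next state is a basis vector. So in a row
of the submatrix that belongs to the outcome $\sigma$, every nonzero entry has
squared modulus $\pi(\sigma)$. If $\pi(\sigma)>0$ there is such a row, and it has
norm one.
\end{proof_of}

For Theorem~\ref{necessary}, let $f_{t,\ell}$ denote the empirical distribution
of the symbols $x_{t+1},\ldots,x_{t+\ell}$.

\begin{lemma}\label{frequency}
Suppose that the output of a $k$-state Quantum Generator satisfies
$\bE\|f_{t,\ell}-\pi\|_1\leq\delta$ for all $t\in[N]$. Then for some $j\leq k$
there is a distribution $\pi_j$, all of whose probabilities are multiples of
$1/j$, with $\|\pi-\pi_j\|_1\leq\delta+2k\ell/N$.
\end{lemma}
\begin{proof}
The map $\Phi(\rho)=\sum_\sigma M_\sigma U\rho U^*M_\sigma$ is positive,
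preserves traces, and fixes $I$. Put
\[
\rho=\frac1N\sum_{t=1}^N\Phi^t(\ket{\psi_0}\bra{\psi_0}).
\]
This commutes with every $M_\sigma$. Choose a common eigenbasis, ordered by
decreasing eigenvalue of $\rho$, and let $Q_j$ project onto its first $j$
vectors. Then $\rho=\sum_j\alpha_jQ_j$ with $\alpha_j\geq0$ and
$\sum_jj\alpha_j=1$. Let $\pi_j(\sigma)=\tr(M_\sigma Q_j)/j$, which is a multiple
of $1/j$.

Fix $j$ and $t\in[\ell]$, and put $B=\Phi^t(Q_j)$ and $\eta=j-\tr(Q_jB)$. For
every $i$ we have $0\leq\Phi^t(Q_i)\leq I$ and $\tr\Phi^t(Q_i)=i$, so
$\tr(Q_j\Phi^t(Q_i))\leq\min(i,j)=\tr(Q_jQ_i)$. Therefore
\[
\alpha_j\eta\leq\sum_i\alpha_i\tr\big(Q_j(Q_i-\Phi^t(Q_i))\big)
=\tr\big(Q_j(\rho-\Phi^t(\rho))\big)\leq\frac tN,
\]
where the last step telescopes the definition of $\rho$. Also,
\[
\tr(M_\sigma(B-Q_j))=\tr(M_\sigma(I-Q_j)B)-\tr(M_\sigma Q_j(I-B)).
\]
Since $M_\sigma$ commutes with $Q_j$, both traces on the right are nonnegative,
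and each sums over $\sigma$ to $\eta$. If the generator is started in the mixed
state $Q_j/j$, its $t$th symbol has distribution $\tr(M_\sigma B)/j$, which is
thus within $2\eta/j$ of $\pi_j$. So the expected empirical distribution
$\bar f_j$ of its first $\ell$ symbols satisfies
$j\alpha_j\|\bar f_j-\pi_j\|_1\leq2\ell/N$.

Starting from $\rho$ is the same as starting from $Q_j/j$ with probability
$j\alpha_j$. It is also the same as starting from $\ket{\psi_0}$ and skipping a
uniformly random number $t\in[N]$ of symbols. By convexity,
$\sum_jj\alpha_j\|\bar f_j-\pi\|_1\leq\delta$. Hence
$\sum_jj\alpha_j\|\pi_j-\pi\|_1\leq\delta+2k\ell/N$, and some $j$ does at least
as well as this weighted average.
\end{proof}

\begin{proof_of}{Theorem~\ref{necessary}}
If the generator tosses $\pi$, take $N=\ell^2$ and let $\ell\to\infty$. The bound
in Lemma~\ref{frequency} tends to zero. There are only finitely many
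distributions with a common denominator at most $k$, so $\pi$ is one of them.

For the second statement we may assume $n/k\geq64$. Take $N=\lfloor n/2\rfloor$
and $\ell=\lceil(n/k)^{2/3}\rceil$, so that $N+\ell\leq n$. For $t\in[N]$ let
$\xi=\ell(f_{t,\ell}(1)-p)^2$. For true coin tosses, Hoeffding's inequality gives
$\Pr[\xi>z]\leq2e^{-2z}$, and so $\bE e^\xi\leq3$. The variational inequality
$\bE_P\xi\leq KL(P\|P')+\ln\bE_{P'}e^\xi$ then gives $\bE\xi\leq1+\ln3$ for the
generator. So Lemma~\ref{frequency} applies with $\delta=O(\ell^{-1/2})$, and
both terms of its bound are $O((k/n)^{1/3})$.
\end{proof_of}

\section{Proof that rational distributions can be tossed}\label{main-proof}

We start with three simple constructions.

\begin{lemma}\label{closure}
\begin{enumerate}
\item[(a)] Every uniform distribution can be tossed.
\item[(b)] If $\pi$ can be tossed, and so can a distribution $\pi^\sigma$ for
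each of its symbols $\sigma$, then the distribution
$(\sigma,\omega)\mapsto\pi(\sigma)\pi^\sigma(\omega)$ can be tossed.
\item[(c)] If the product distribution $\pi^{\otimes n}$ on $\Sigma^n$ can be
tossed, then so can $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use the Fourier matrix, a nondegenerate measurement, and a basis state.

For (b), take the tensor product of the given spaces and start states. Use the
unitary $\sum_\sigma M_\sigma U\otimes U^\sigma$ and the projections
$M_\sigma\otimes M^\sigma_\omega$, where $U^\sigma$ and $M^\sigma_\omega$ act on
the factor that tosses $\pi^\sigma$. The outcome $(\sigma,\omega)$ applies
$M_\sigma U\otimes M^\sigma_\omega U^\sigma$, so the probability of each word
factors as required.

For (c), add a clock that cycles through $1,\ldots,n$ and starts at $n$. Apply
$U$ only when the clock passes from $n$ to $1$. When the clock reads $j$, use the
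projection $\sum_{w:w_j=\sigma}M_w$ for the outcome $\sigma$. A full cycle with
output $w$ then applies $M_wU$.
\end{proof}

By (b) and induction on the size of the support, it suffices to toss rational
coins. Fix $p=a/b$ with integers $0<a<b$, and put $c=b-a$. We take the block
length $n$ to be sufficiently large. Implied constants depend on $a$ and $b$
only.

\paragraph{Finding uniform digits:}
Give a word in $\{0,1\}^n$ with $t$ ones the {\em weight} $a^tc^{n-t}$, which is
$b^n$ times its probability. Let
\[
t_0=\lfloor pn-n^{2/3}\rfloor,\qquad t_1=\lceil pn+n^{2/3}\rceil,\qquad
u=a^{t_1}c^{n-t_0},\qquad\mu=u/b^n.
\]
Then $\mu=a^{t_1-t_0}p^{t_0}(1-p)^{n-t_0}=2^{-\Omega(n)}$. A {\em cell} is a set
of $a^{t_1-t}c^{t-t_0}$ words that all have $t$ ones, for some
$t_0\leq t\leq t_1$. Every cell has weight $u$, and hence probability $\mu$.
Choose a maximal family of disjoint cells. By Hoeffding's inequality, the
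uncovered words have probability at most $2e^{-2n^{1/3}}+(n+1)\mu$.

Let $\tau=\lceil\frac23\log_2(1/\mu)\rceil$, and let $\kappa$ be the largest
integer with $(2ac)^\kappa\leq\mu^{-1/6}$. Both are $\Omega(n)$. Discard fewer
than $2^\tau(2ac)^\kappa$ cells, so that the number $X$ of remaining cells is a
multiple of $2^\tau(2ac)^\kappa$. The discarded cells have probability at most
$2\mu^{1/6}$. So the words outside the remaining cells have probability
$s=1-X\mu=o(1/n)$. Group these words by their number of ones into $m$ nonempty
{\em exceptional classes}. Since $0^n$ is such a word, $1\leq m\leq n+1$. Let
class $i$ have weight $d_i$ and probability $s_i=d_i/b^n$, and put
\[
d=\sum_id_i,\qquad g=b^n-d=Xu.
\]
We will use three facts.
\begin{enumerate}
\item[(F1)] $3ms\leq1$, and in particular $d\leq g$.
\item[(F2)] $2^\tau$ divides $X$, and $X$ is the order of a real Hadamard matrix.
Indeed, $X\leq1/\mu$, so $X=2^\tau q$ with $q^2\leq\mu^{-2/3}\leq2^\tau$, and
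Theorem~\ref{seberry} applies.
\item[(F3)] $g$ divides $X^C$ for an integer $C$ that does not depend on $n$.
Indeed, $u$ divides $(ac)^n$, which divides $X^{\lceil n/\kappa\rceil}$.
\end{enumerate}

Let $\hat\pi$ be the distribution of the cell or exceptional class that contains
a block of $n$ tosses. It has $X$ symbols of probability $\mu=(1-s)/X$, and $m$
symbols of probabilities $s_1,\ldots,s_m$. Given its cell or class, the block is
uniform on that set. By Lemma~\ref{closure}, it suffices to toss $\hat\pi$.

\paragraph{Generating one run of exceptional classes:}
For a possibly empty word $w=i_1\cdots i_t$ over $[m]$, let
\[
\nu(w)=s_{i_1}\cdots s_{i_t}(1-s).
\]
This is the probability that independent samples from $\hat\pi$ show the classes
$w$ and then a cell. Call a unitary $O$ on a space
$\calH_0\oplus\calH_1\oplus\cdots\oplus\calH_m$ a {\em loop}. With $\Pi_i$ the
projection onto $\calH_i$, its {\em return operators} are the maps
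\[
A_w=\Pi_0O\,\Pi_{i_t}O\cdots\Pi_{i_1}O:\ \calH_0\to\calH_0.
\]

\begin{claim}\label{loop}
There is a loop with $\dim\calH_0=g$ such that
\begin{enumerate}
\item[(i)] $\tr(A_w^*A_w)/g=\nu(w)$ for every $w$, and
\item[(ii)] every $A_w$ is a scalar multiple of one of $\lambda\leq(m+1)^3$ fixed
matrices.
\end{enumerate}
\end{claim}
\begin{proof}
For $i\in[m]$, let $\calH_i$ have the basis $\ket{i,l}$, $0\leq l<d_i$, and let
$e_i$ be the largest power of two that is at most $d_i$. On the $d$-dimensional
space $\calH'=\calH_1\oplus\cdots\oplus\calH_m$ define
\[
T_i\ket{j,l}=\sqrt{s_i}\,\ket{i,\ l\bmod e_i},\qquad T=\sum_iT_i.
\]
Each column of $T_i$ has one nonzero entry, so $T_iT_i^*$ is diagonal. Each row
has at most $\sum_j\lceil d_j/e_i\rceil\leq2d/d_i+m$ nonzero entries, so
$\|T_i\|^2\leq2s+ms_i$. The $T_i$ have orthogonal ranges, so
$\|T\|^2\leq\sum_i\|T_i\|^2\leq3ms\leq1$ by (F1). We may therefore form the
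Halmos dilation~\cite{halmos50}
\[
\begin{pmatrix}-T^*&(I-T^*T)^{1/2}\\ (I-TT^*)^{1/2}&T\end{pmatrix},
\]
which is unitary on $\bbC^d\oplus\calH'$. Let $\calH_0=\bbC^{g-d}\oplus\bbC^d$,
and let $O$ be this matrix extended by the identity on $\bbC^{g-d}$.

For (i), start in the mixed state $\Pi_0/g$, and alternately apply $O$ and
measure $(\Pi_0,\ldots,\Pi_m)$. Then $\tr(A_w^*A_w)/g$ is the probability of
seeing $w$ followed by $0$. For $i\in[m]$, unitarity gives
\[
\Pi_iO\Pi_0O^*\Pi_i=\Pi_i-T_iT_i^*,
\]
which is diagonal with trace $d_i-s_id=s_ig$. So the first outcome is $i$ with
probability $s_i$, and it leaves a mixture of basis vectors of $\calH'$. From any
basis vector of $\calH'$, the next outcome is $i$ with probability $s_i$, and it
leaves another basis vector. In both cases the outcome $0$ has the remaining
probability $1-s$. This proves (i).

For (ii), if $t\geq2$ then $A_w=\Pi_0O\,T_{i_t}\cdots T_{i_2}\Pi_{i_1}O$. Since
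the $e_i$ are powers of two, $T_{i_t}\cdots T_{i_2}$ is a multiple of the map
$\ket{j,l}\mapsto\ket{i_t,\ l\bmod e}$, where $e=\min(e_{i_2},\ldots,e_{i_t})$.
So up to a scalar, $A_w$ depends only on $i_1$, $i_t$ and $e$. With the words of
length at most one, this gives at most $m^3+m+1$ matrices.
\end{proof}

\paragraph{Reusing the register:}
Put $K=2C+1$ and $R=X^K$. Note that $K$ does not depend on $n$. Using $K$
separate copies of the loop would take dimension $g^K$, which in general exceeds
$R$. Part (ii) of Claim~\ref{loop} lets us use one copy $K$ times.

\begin{claim}\label{reuse}
There are loops $O_1,\ldots,O_K$ on a common space
$\calH_0\oplus\cdots\oplus\calH_m$, with $\dim\calH_0=R$ and with real matrices
in a basis adapted to this decomposition, whose return operators satisfy
\[
\big\|A^{(K)}_{w_K}\cdots A^{(1)}_{w_1}\ket{y}\big\|^2=\nu(w_1)\cdots\nu(w_K)
\]
for all words $w_1,\ldots,w_K$ and every basis vector $\ket{y}$ of $\calH_0$.
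\end{claim}
\begin{proof}
Let $O$ and $A_w$ be as in Claim~\ref{loop}, and let $F$ be the Fourier matrix of
order $g$. Write $\calA_w(\rho)=A_w\rho A_w^*$ and $\calF(\rho)=F\rho F^*$. A
{\em sign flip} is a map $\rho\mapsto S\rho S$, where $S$ is diagonal with
entries $\pm1$. For convex combinations $\calE_1,\ldots,\calE_{2K}$ of sign
flips, define
\[
D(w_1,\ldots,w_K)=\tr\Big[(\calA_{w_K}\calE_{2K}\calF\calE_{2K-1})\cdots
(\calA_{w_1}\calE_2\calF\calE_1)(I/g)\Big].
\]
The uniform average $\Delta$ of all sign flips deletes the off-diagonal entries,
so $\Delta\calF\Delta(\rho)=\tr(\rho)I/g$. By (i), if every $\calE_j$ is $\Delta$
then
\begin{equation}\label{product}
D(w_1,\ldots,w_K)=\nu(w_1)\cdots\nu(w_K)\qquad\text{for all }w_1,\ldots,w_K.
\end{equation}

We first reduce the number of sign flips. By (ii), the function $D$ is determined
by $\lambda^K$ real numbers, namely the same traces with the $\lambda$ fixed
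matrices in place of the $A_w$. These numbers are linear in each $\calE_j$
separately. So by Carath\'eodory's theorem we may replace $\calE_1$, then
$\calE_2$, and so on, by convex combinations of at most $\lambda^K+1$ sign flips,
while keeping~\eqref{product}. Let $N$ be the least power of two greater than
$\lambda^K$.

We next implement each $\calE_j$ by a unitary. A distribution on at most $N$
points is the uniform average of $N$ distributions on at most two points each.
This is Walker's alias method~\cite{walker77}: pad to $N$ points and scale the
total mass to $N$, remove one unit of mass consisting of the lightest point and
as much of the heaviest other point as is needed, and repeat with the remaining
$N-1$ points. So we can write
\[
\calE_j(\rho)=\frac1N\sum_{l=1}^N
\big(\theta_lS_l\rho S_l+(1-\theta_l)S_l'\rho S_l'\big)
\]
with $\theta_l\in[0,1]$. Using the Pauli matrices $\sigma_x$ and $\sigma_z$, put
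\[
V_j=\sum_{l=1}^N\Big(\sqrt{\theta_l}\,S_l\otimes\sigma_x
+\sqrt{1-\theta_l}\,S_l'\otimes\sigma_z\Big)\otimes\ket{l}\bra{l}.
\]
This is unitary because $S_l\otimes\sigma_x$ and $S_l'\otimes\sigma_z$ are
anticommuting Hermitian unitaries. Since $\tr(\sigma_x\sigma_z)=0$, applying
$V_j$ with a maximally mixed ancilla $\bbC^2\otimes\bbC^N$ and then tracing out
the ancilla gives $\calE_j$. (For dilations by anticommuting matrices,
see~\cite{ricard08,hm11}.)

Give each $V_j$ its own ancilla. The space $\bbC^g$ together with all the
ancillas has dimension $r=g(2N)^{2K}$. On it, put $W_j=V_{2j}FV_{2j-1}$ and
$B=A_{w_K}W_K\cdots A_{w_1}W_1$, where each operator acts as the identity on the
other factors. The maximally mixed state is a product state and each ancilla is
used once, so
\[
\tr(B^*B)/r=D(w_1,\ldots,w_K).
\]
Here $A_wW_j$ is a return operator of the loop that applies $W_j$ on
$\calH_0\otimes(\text{ancillas})$, and the identity on the other summands, and
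then applies $O$.

Finally, we pass to pure states and real matrices. The number $2(2N)^{4K}$ is a
power of two and is bounded by a polynomial in $n$. Since $\tau=\Omega(n)$, it
divides $X$ by (F2). With (F3), this shows that $2r^2=g^2\cdot2(2N)^{4K}$ divides
$X^{2C+1}=R$. Tensor the $K$ loops with the identity on
$\bbC^r\otimes\bbC^{R/(2r^2)}$. Their zeroth summand becomes
$\bbC^r\otimes\bbC^r\otimes\bbC^{R/(2r^2)}$, of dimension $R/2$. It has an
orthonormal basis formed by the Bell states
\[
\frac{1}{\sqrt r}\sum_{l=0}^{r-1}e^{2\pi i\alpha l/r}\ket{l}\otimes
\ket{(l+\beta)\bmod r},\qquad0\leq\alpha,\beta<r,
\]
tensored with the basis vectors of the last factor. Each vector $v$ of this basis
has reduced state $I/r$ on the first factor, so
$\|(B\otimes I)v\|^2=\tr(B^*B)/r$. Now regard every summand as a real vector
space of twice the dimension, using the orthonormal basis of all $v$ and $iv$ for
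the zeroth one. Norms are unchanged, the loops become real orthogonal matrices,
and the zeroth summand has dimension $R$. These matrices are $O_1,\ldots,O_K$.
\end{proof}

\paragraph{Reading out the register:}
By (F2) and the Kronecker product, $R=X^K$ is the order of a real Hadamard
matrix, so Claim~\ref{reset} applies to it. We now prove that claim.
\medskip

\begin{proof_of}{Claim~\ref{reset}}
Let $H$ be the Hadamard matrix. On $\calT=(\bbC^2)^{\otimes R}$, the matrices
$\gamma_l=\sigma_z^{\otimes(l-1)}\otimes\sigma_x\otimes I^{\otimes(R-l)}$,
$l\in[R]$, are pairwise anticommuting Hermitian unitaries. Let
\[
Z=\Big(\frac{H}{\sqrt R}\otimes I\Big)\sum_{l=1}^R\ket{l}\bra{l}\otimes\gamma_l,
\]
a product of two unitaries. Then $\phi_y=\Gamma_y\phi$, where
$\Gamma_y=\sum_lH_{yl}v_l\gamma_l$. The coefficients $H_{yl}v_l=\pm v_l$ are
real, so $\Gamma_y$ is Hermitian and $\Gamma_y^2=\sum_lv_l^2I=I$. Hence
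$\|\phi_y\|=1$.
\end{proof_of}

\paragraph{Construction:}
The generator for $\hat\pi$ has four registers: a {\em clock} $\bbC^K$, a {\em
work register} $\calH_0\oplus\cdots\oplus\calH_m$ from Claim~\ref{reuse}, a {\em
readout register} $\bbC^R$, and the space $\calT$ from Claim~\ref{reset}. We
number the cells by $[X]$, and index the bases of both $\calH_0$ and the readout
register by strings $y\in[X]^K$.

The unitary is $U=U''U'$. Where the work register is in
$\calH_1\oplus\cdots\oplus\calH_m$, the map $U'$ is the identity. Where it is in
$\calH_0$, we set
\[
U'\big(\ket{j}\otimes v\otimes v'\otimes\phi\big)=
\begin{cases}
\ket{j+1}\otimes v\otimes v'\otimes\phi&\text{if }j<K,\\
\ket{1}\otimes v'\otimes Z(v\otimes\phi)&\text{if }j=K.
\end{cases}
\]
That is, the clock advances, and when it wraps around we swap the work and
readout registers and apply $Z$ to the last two registers. The map $U''$ applies
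$O_j$ to the work register when the clock reads $j$. Both maps are unitary.

\paragraph{Measurement and start state:}
The outcome is the exceptional class $i$ if the work register is in $\calH_i$,
$i\in[m]$. If the work register is in $\calH_0$, the clock reads $j$, and the
readout register holds $\ket{y}$, then the outcome is the cell $y_j$. Call a
state {\em ready} if it has the form
\[
\ket{K}\otimes v\otimes\ket{y}\otimes\phi,
\]
where $v\in\calH_0$ is a real unit vector, $y\in[X]^K$, and $\phi\in\calT$ is a
unit vector. We start in any ready state.

\paragraph{Correctness:}
Divide the output into {\em phases}, each of which ends with its $K$th cell. A
phase has the form $w_1y'_1\cdots w_Ky'_K$, where the $w_j$ are words of
exceptional classes and $y'\in[X]^K$.

Suppose that a phase begins in the ready state above. The first application of
$U'$ produces
\[
\ket{1}\otimes\ket{y}\otimes\frac{1}{\sqrt R}\sum_{y'}\ket{y'}\otimes\phi_{y'}.
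\]
The clock reads $j$ throughout the output of $w_jy'_j$. These steps apply
$A^{(j)}_{w_j}$ to the work register, project the $j$th digit of the readout
register onto $y'_j$, and do nothing else to the last two registers. So the
unnormalized state at the end of the phase is
\[
\frac{1}{\sqrt R}\,\ket{K}\otimes
A^{(K)}_{w_K}\cdots A^{(1)}_{w_1}\ket{y}\otimes\ket{y'}\otimes\phi_{y'}.
\]
The return operators are real, so this is a multiple of a ready state. By
Claims~\ref{reset} and~\ref{reuse}, its squared norm is
$\prod_{j=1}^K(\nu(w_j)/X)$, whichever ready state we began in. This is exactly
the probability of the same phase under independent samples from $\hat\pi$. These
probabilities sum to one, so each phase ends almost surely. By induction, the
output is a sequence of independent phases with the correct distribution. The
generator therefore tosses $\hat\pi$, and Theorem~\ref{main} follows.
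\hspace*{\fill}$\Box$

\section{Proof for unifilar sources}\label{unifilar-proof}
Fix an irreducible rational unifilar source. For each vertex $v$,
Theorem~\ref{main} gives a generator that tosses the distribution on the edges
$e$ leaving $v$. Let it have space $\calH^v$, unitary $U^v$, and projections
$M^v_e$.

\paragraph{Construction:}
Let $f=(f_u)_u$ be a choice of one outgoing edge at every vertex. Call the pair
$(v,f)$ {\em admissible} if following the chosen edges from any vertex eventually
leads to $v$. This condition does not depend on $f_v$. It is equivalent to saying
that the chosen edges contain exactly one cycle and that $v$ lies on it. Hence
the map that replaces $v$ by the head of $f_v$, and keeps $f$, permutes the
admissible pairs: it moves $v$ one step around the cycle.

Our generator acts on the space
\[
\bigoplus_{(v,f)\text{ admissible}}\ \ket{v}\otimes\bigotimes_uM^u_{f_u}\calH^u.
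\]
Its unitary has two stages. The first applies $U^v$ to the factor $\calH^v$ when
the first register holds $v$. This preserves the space, because admissibility
does not depend on $f_v$. The second replaces $\ket{v}$ by the head of $f_v$ in
the summand $(v,f)$. This permutes the summands isometrically.

\paragraph{Measurement and start state:}
The outcome for the summand $(v,f)$ is the label of the edge of the cycle that
enters $v$. Since the graph is strongly connected, the start vertex $v_0$ belongs
to an admissible pair $(v_0,f)$. We start the first register in $\ket{v_0}$, and
each factor $\calH^u$ in the state that its generator has after one toss with
outcome $f_u$. Since its tosses are independent, that generator still tosses the
same distribution from this state. Our start state lies in a single summand, so
we may take it as a basis vector.

\paragraph{Correctness:}
Suppose that the state is $\ket{v}\otimes\bigotimes_u\psi^u$. The unitary
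produces one term for each edge $e$ leaving $v$. In that term, $v$ is replaced by
the head of $e$, and $\psi^v$ by $M^v_eU^v\psi^v$. The edge $e$ lies on the
cycle, so the outcome for this term is the label of $e$. The edges leaving $v$
have distinct labels, so the measurement selects exactly one term. By induction,
the probability of a word is the product over the vertices $u$ of the probability
that the generator at $u$ tosses the edges by which the corresponding walk leaves
$u$. This is the product of the edge probabilities along the walk, as required.

For the second statement of Theorem~\ref{unifilar}, suppose that all edges have
different labels, and let $\pi(e)$ be the stationary frequency of the edge $e$.
By the ergodic theorem for finite Markov chains, $\bE\|f_{t,\ell}-\pi\|_1\to0$ as
$\ell\to\infty$, uniformly in $t$. So if a Quantum Generator generates the
output, Lemma~\ref{frequency} shows that $\pi$ is rational. The probability of an
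edge $e$ leaving $v$ is $\pi(e)$ divided by the sum of $\pi(e')$ over the edges
$e'$ leaving $v$, so it is rational too.
\hspace*{\fill}$\Box$

\paragraph{Necessity of the other hypotheses:}
The sequence $1,0,0,\ldots$ comes from a rational unifilar source that is not
irreducible. A Quantum Generator for it would never be disturbed by its
measurements, so $\ket{\psi_{t+1}}=U^t\ket{\psi_1}$ would be orthogonal to
$\ket{\psi_1}$ for all $t\geq1$. This is impossible, since the positive powers of
$U$ come arbitrarily close to $I$.

Next, take two vertices $v$ and $v'$, with edges $v\to v$, $v\to v'$ and
$v'\to v'$ labeled $0$, and an edge $v'\to v$ labeled $1$, each with probability
$1/2$. This source is irreducible and rational but not unifilar. From $v$ it
outputs $0^t$ with probability $(t+1)2^{-t}$. For a Quantum Generator, the Jordan
form of $M_0U$ shows that $\|(M_0U)^t\ket{\psi_0}\|^2$ is either eventually zero
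or $\Theta(t^{2j}\beta^t)$ for some integer $j\geq0$ and some $\beta>0$. So no
Quantum Generator generates this source.
\end{document}
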